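# A Short Proof of the Approximation Scheme for Metric 2-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In metric 2-clustering, the $n$ points of a metric space must be split into two clusters so that the sum of the distances inside the clusters is as small as possible. We give a short, self-contained proof of Indyk's theorem that this problem has a sublinear time approximation scheme. The proof analyzes one sampling procedure, with no case distinction between instances and no max cut subroutine. For constant error probability the running time is $2^{O(1/\epsilon^5)}n$.*

## 1 Introduction

Let $(X,d)$ be a metric space on $n$ points. The *$k$-clustering* problem, which goes back to Sahni and Gonzalez [11], asks for a partition of $X$ into $S_1,\dots,S_k$ minimizing

$$\sum_i\sum_{\{u,v\}\subset S_i} d(u,v).$$

For $k=2$ the complementary objective is metric max cut, for which de la Vega and Kenyon [6] found an approximation scheme. Its error is a small fraction of the sum of all distances, which can be far larger than the optimal clustering cost.

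Indyk [9] overcame this with a randomized $(1+\epsilon)$-approximation for 2-clustering in time $n^{O(1/\epsilon^5)}$. He combines three algorithms: the scheme of [6] when the optimum is large, and separate procedures for balanced and unbalanced clusters when it is small. With further tools he sketches a version running in time $n^{1+\gamma}(\log n)^{1/\epsilon^{O(1)}}$ for any $\gamma>0$. De la Vega, Karpinski, Kenyon and Rabani [5] gave an approximation scheme for every fixed $k$. Karthik, Lee, Rabani, Schwiegelshohn and Zhou [10] recently reduced the time to $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. These two proofs also treat well-separated clusters by one argument and pass the others to a max cut scheme.

We show that for $k=2$ this division is unnecessary. We obtain a $(1+\epsilon)$-approximation with error probability $\delta$ in time $2^{O(1/\epsilon^5)}n\log^2(2/\delta)$, which implies both bounds of [9]. The algorithm splits $X$ into random blocks and places each block greedily against a small sample whose sides are guessed.

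This algorithmic pattern, and its analysis through hybrid solutions, are due to Goldreich, Goldwasser and Ron [7], who proved an additive guarantee for dense max cut. Weighted sampling for metric cuts comes from [6], and was combined with hybrid placement for metric bisection in [4]. Our contribution is an analysis in which both errors of the method are *relative*. The sampling error at a point is charged to that point's own cost (Lemma 2). The error from moving a whole block at once is charged to the part of the optimum inside the block (Lemma 3). The only outside facts used are the inequalities of Markov, Cauchy–Schwarz and Chernoff.

## 2 Preliminaries

A *clustering* is a map $x:X\to\{-1,+1\}$. We write $\mathrm{cost}(x)$ for its cost and $\mathrm{OPT}$ for the minimum cost. Put

$$\mathrm{in}_x(u)=\sum_{v:\,x(v)=x(u)}d(u,v),\qquad \mathrm{out}_x(u)=\sum_{v:\,x(v)\ne x(u)}d(u,v),$$

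so that $\sum_u\mathrm{in}_x(u)=2\,\mathrm{cost}(x)$. Let $W=\sum_{u,v}d(u,v)$, summed over ordered pairs. We assume $W>0$ and $\epsilon,\delta\in(0,1]$. Distance queries and arithmetic operations take unit time.

Given a *pivot* $c\in X$, define

$$r=\frac1n\sum_v d(c,v),\qquad h(v)=r+d(c,v),\qquad p(v)=\frac{h(v)}{2nr},\qquad \rho(u,v)=\frac{r\,d(u,v)}{h(u)h(v)}.$$

Then $p$ is a probability distribution, essentially the one used by Chechik, Cohen and Kaplan [3] to estimate sums of distances. The function $\rho$ appears in the sphericalization construction of Bonk and Kleiner [2]. We need two of its standard properties.

**Lemma 1** *For all $u,v,w\in X$ we have $\rho(u,v)\le1$ and $\rho(v,w)\le3\,(\rho(u,v)+\rho(u,w))$.*

**Proof:** The first claim follows from $h(u)h(v)\ge r\,(d(c,u)+d(c,v))\ge r\,d(u,v)$.

For the second, assume by symmetry that $h(v)\le h(w)$, so $d(v,w)\le h(v)+h(w)\le 2h(w)$. Since $h(u)\le h(v)+d(u,v)$,

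$$\begin{aligned}
d(v,w)\,h(u)&\le\big(d(u,v)+d(u,w)\big)\,h(v)+2h(w)\,d(u,v)\\
&\le 3\,d(u,v)\,h(w)+d(u,w)\,h(v).
\end{aligned}$$

Now multiply by $r/(h(u)h(v)h(w))$. □

## 3 The algorithm

Let $t=\lceil48/\epsilon\rceil$ and $s=(192\,t^2)^2$. A *plain sample* is a sequence $v_1,\dots,v_s$ drawn independently from $p$. Given a sample and signs $\sigma_1,\dots,\sigma_s\in\{-1,+1\}$, the *vote* of a point $u$ is $-1$ if $\sum_j\sigma_j\,\rho(u,v_j)>0$, and $+1$ otherwise.

**VOTE:**

1. Choose the pivot $c$ uniformly from $X$.
2. Put each point, independently and uniformly, into one of $t$ blocks $X_1,\dots,X_t$.
3. For each block, draw a fresh plain sample and $s$ independent uniform signs. Label every point of the block by its vote.

One run takes time $O(stn)$. The full algorithm repeats VOTE and keeps the cheapest clustering.

To see the idea, suppose that the signs agree with a good clustering. The vote of $u$ is then the side that the sample estimates to be cheaper for $u$. The danger is a sample that gives $u$ no information, for instance one lying entirely next to $u$. This is rare, but its cost can be arbitrarily large compared with OPT. By Lemma 1, however, two sample points that are far apart under $\rho$ cannot both be close to *any* $u$. The analysis therefore favors samples whose first two points are far apart.

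## 4 The analysis of VOTE

Call the pivot *good* if $r\le2W/n^2$. The mean of $r$ is $W/n^2$, so the pivot is good with probability at least $1/2$. Fix a good pivot.

In a *tilted sample*, the pair $(v_1,v_2)$ is drawn with probability $d(v_1,v_2)/W$, and $v_3,\dots,v_s$ are drawn independently from $p$. Tilted samples occur only in the analysis. Since $p(v)p(w)\rho(v,w)=d(v,w)/(4n^2r)$, every sequence $T=(v_1,\dots,v_s)$ satisfies

$$\Pr_{\rm tilted}[T]\;=\;\frac{4n^2r}{W}\,\rho(v_1,v_2)\Pr_{\rm plain}[T]\;\le\;8\,\rho(v_1,v_2)\Pr_{\rm plain}[T].\tag{1}$$

We first bound what one point can lose by following its vote.

**Lemma 2** *Fix a clustering $x$ and a point $u$. Draw a tilted sample and set $\sigma_j=x(v_j)$. Let $L_u=\max(0,\mathrm{out}_x(u)-\mathrm{in}_x(u))$ if the vote of $u$ differs from $x(u)$, and $L_u=0$ otherwise. Then*

$$E_{\rm tilted}[L_u]\le\frac{192}{\sqrt s}\,\mathrm{in}_x(u)=\frac{\mathrm{in}_x(u)}{t^2}.$$

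**Proof:** In this proof $E$ refers to a plain sample. Let

$$a_j=\rho(u,v_j)\,\mathbf 1[x(v_j)=x(u)],\qquad b_j=\rho(u,v_j)\,\mathbf 1[x(v_j)\ne x(u)],$$

and let $\hat a,\hat b$ be their averages over $j$. As $p(v)\rho(u,v)=d(u,v)/(2nh(u))$, their expectations are

$$a=\frac{\mathrm{in}_x(u)}{2nh(u)},\qquad b=\frac{\mathrm{out}_x(u)}{2nh(u)}.$$

The vote can differ from $x(u)$ only if $\hat b\le\hat a$. Hence $L_u\le2nh(u)F$, where

$$F=\max(0,b-a)\cdot\mathbf 1[\hat b\le\hat a],$$

and it suffices to show $E_{\rm tilted}[F]\le192\,a/\sqrt s$. Note that $F$ is a nonnegative symmetric function of $v_1,\dots,v_s$. Therefore

$$\begin{aligned}
E_{\rm tilted}[F]&\le8\,E[\rho(v_1,v_2)\,F]&&\text{by (1)}\\
&\le24\,E[(\rho(u,v_1)+\rho(u,v_2))\,F]&&\text{by Lemma 1}\\
&=48\,E[(\hat a+\hat b)\,F]&&\text{by symmetry}\\
&\le96\,E[\hat a\,F]&&\text{as $F=0$ unless $\hat b\le\hat a$}\\
&=96\,E[a_1F]&&\text{by symmetry.}
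\end{aligned}$$

Finally, $F\le|\Delta|$, where $\Delta=(\hat a-\hat b)-(a-b)$ is an average of $s$ independent terms of mean zero, each in $[-2,2]$. Even when $v_1$ is fixed, the product of two distinct terms has mean zero. Thus $E[\Delta^2\mid v_1]\le4/s$, and so $E[F\mid v_1]\le2/\sqrt s$. Since $a_1\ge0$ depends only on $v_1$, we get $E[a_1F]\le2a/\sqrt s$. □

We now add up these losses, one block at a time.

**Lemma 3** *Given a good pivot, VOTE returns a clustering of cost at most $(1+\epsilon/3)\,\mathrm{OPT}$ with probability at least $\frac12\cdot2^{-(s+3)t}$.*

**Proof:** Consider the following *guided run*. Choose the blocks as in VOTE, and let $x_0$ be a fixed optimal clustering. For $i=1,\dots,t$, draw a fresh tilted sample, set $\sigma_j=x_{i-1}(v_j)$, and obtain $x_i$ from $x_{i-1}$ by relabeling the points of $X_i$ with their votes. The output is $x_t$.

Let $M\subset X_i$ be the set of points that change sides in step $i$, and write $x=x_{i-1}$. Then

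$$\mathrm{cost}(x_i)-\mathrm{cost}(x)=\sum_{u\in M}\big(\mathrm{out}_x(u)-\mathrm{in}_x(u)\big)+2\sum_{\{u,v\}\subset M}x(u)x(v)\,d(u,v).\tag{2}$$

Indeed, the first sum correctly counts the pairs with exactly one point in $M$. The cost of a pair inside $M$ does not change, and the second term cancels its contribution to the first.

Let $C_i$ be the expectation of $\mathrm{cost}(x_i)$. The first sum in (2) is at most $\sum_{u\in X}L_u$. The $i$th sample is independent of $x_{i-1}$, so Lemma 2 bounds the expectation of this sum by $2C_{i-1}/t^2$.

On $X_i$ the clustering $x$ still agrees with $x_0$. So the second term in (2) is at most twice the total length of the pairs inside $X_i$ that $x_0$ puts together. A pair lies inside $X_i$ with probability $1/t^2$, so this term has expectation at most $2\,\mathrm{OPT}/t^2\le2C_{i-1}/t^2$.

Hence $C_i\le(1+4/t^2)\,C_{i-1}$, and

$$C_t\le e^{4/t}\,\mathrm{OPT}\le(1+8/t)\,\mathrm{OPT}\le(1+\epsilon/6)\,\mathrm{OPT}.$$

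By Markov's inequality for the nonnegative variable $\mathrm{cost}(x_t)-\mathrm{OPT}$, the guided output costs at most $(1+\epsilon/3)\,\mathrm{OPT}$ with probability at least $1/2$. (If $\mathrm{OPT}=0$, it does so with probability 1.)

In VOTE and in the guided run, the output is the same function of the blocks, samples and signs. By (1) and $\rho\le1$, each sample is at least $1/8$ times as likely in VOTE as in the guided run. VOTE also picks any prescribed $s$ signs with probability $2^{-s}$. So every combination of blocks, samples and signs is at least $2^{-(s+3)t}$ times as likely in VOTE as in the guided run, and the lemma follows. □

Including the choice of the pivot, one run succeeds with probability at least $q=\frac14\cdot2^{-(s+3)t}=2^{-O(1/\epsilon^5)}$. Make $K=\lceil q^{-1}\ln(2/\delta)\rceil$ independent runs. With probability at least $1-\delta/2$, one of them has cost at most $(1+\epsilon/3)\,\mathrm{OPT}$. Taking $\delta=1/\mathrm{poly}(n)$ and computing each cost exactly gives the main theorem of [9].

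**Theorem 1** *A $(1+\epsilon)$-approximate metric 2-clustering can be found with high probability in time $2^{O(1/\epsilon^5)}n^2\log n$, and in particular in time $n^{O(1/\epsilon^5)}$.*

## 5 Sublinear time algorithm

The only quadratic step is the evaluation of the $K$ candidates. It is known that sums of distances can be estimated from random pairs (see [8], [1] and [10, Theorem 8]). We include a proof of the form we need.

**Lemma 4** *Given a clustering $x$ and an integer $m\ge1$, one can compute in time $O(mn)$ an estimate $Z$ such that, for every $\eta\in(0,1)$,*

$$\Pr\big[\,|Z-\mathrm{cost}(x)|>\eta\,\mathrm{cost}(x)\,\big]\le2e^{-\eta^2m/3}.$$

**Proof:** For each point $u$, repeat the following $m$ times independently: choose $v$ uniformly from the cluster $S$ of $u$, and record $|S|\,d(u,v)/2$. Each such record has mean $\mathrm{in}_x(u)/2$, so the sum of all records has mean $m\,\mathrm{cost}(x)$. Let $Z$ be this sum divided by $m$.

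Summing $d(u,v)\le d(u,w)+d(v,w)$ over $w\in S$ gives

$$|S|\,d(u,v)\le\mathrm{in}_x(u)+\mathrm{in}_x(v)\le2\,\mathrm{cost}(x).$$

So every record lies in $[0,\mathrm{cost}(x)]$, and the claim is the Chernoff bound. □

Take $\eta=\epsilon/5$ and $m=\lceil3\eta^{-2}\ln(4K/\delta)\rceil$, and return the candidate with the smallest estimate. With probability at least $1-\delta$, some run succeeds and all $K$ estimates have relative error at most $\eta$. The returned clustering then costs at most

$$\frac{1+\eta}{1-\eta}\,(1+\epsilon/3)\,\mathrm{OPT}\le(1+\epsilon/2)(1+\epsilon/3)\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.$$

The total time is $O(K(st+m)n)$, which proves the following.

**Theorem 2** *A $(1+\epsilon)$-approximate metric 2-clustering can be found with probability at least $1-\delta$ in time $2^{O(1/\epsilon^5)}\,n\log^2(2/\delta)$.*

For fixed $\epsilon$ this is $O(n)$ with constant error probability and $O(n\log^2n)$ with error probability $1/\mathrm{poly}(n)$, while the input has $\Theta(n^2)$ entries.
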